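\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{asm}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\sat}{\operatorname{sat}}

\title{Undecidability of Stability for Fluid Queueing Systems with Monotone Routing and Stochastic Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin and Amin proved that a two-mode piecewise-deterministic queueing (PDQ) system with parallel servers and monotone routing is stable under two strict inequalities, one on a nominal mode and one on the average discharge rate. This note shows that stability becomes undecidable as soon as either inequality is allowed to be non-strict. We construct one piecewise-affine policy on seven servers, and a computable family of capacity vectors, for which the discharge condition holds with equality. The system is exponentially stable if a given Turing computation halts, and its total queue diverges in probability otherwise. The stationary mean queue of the stable instances has no computable bound. On eight servers, stability is undecidable when the discharge condition is strict and the nominal-mode condition holds with equality at a single server. With a larger fixed number of servers, both results hold for policies that divert traffic from each server according to its own queue only. The results concern exact decision and do not rule out approximating the stability region.
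\end{abstract}

\section{Introduction}

An operator who routes traffic over unreliable parallel links needs to know whether a proposed policy keeps the queues stable. Jin and Amin~\cite{jin} studied this question for fluid queues whose saturation rates follow a finite Markov chain. Their policies are monotone, in that a longer queue never attracts traffic from another server. They obtained a necessary condition and a sufficient condition, with an unresolved region between the two. In this note, we ask whether any effectively checkable condition can eliminate that region. None can, even for two modes and piecewise-affine policies. The obstruction appears on the very boundary of their sufficient condition.

Work on monotone systems might suggest the opposite answer. Deterministic flow networks with suitable monotone routing are stable whenever the cut conditions hold strictly~\cite{como}. Monotone parallel queues with coupled service rates admit a recursive description of the stability region, apart from its boundary~\cite{borst}. Monotonicity also yields stability criteria for flow networks with Markovian disruptions~\cite{tang}. In the model of~\cite{jin}, moreover, two trajectories driven by the same mode process never move apart in the $1$-norm.

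A second line of work proves undecidability of stability. It covers constrained random walks~\cite{gam}, multiclass networks with deterministic arrivals and services under priority scheduling~\cite{gk}, and saturated linear systems~\cite{bbkt}. Two recent results are closest to ours. Baeumer and Kresin~\cite{bk} show that existence of a stationary regime is undecidable for Hawkes processes with inhibition. These are piecewise-deterministic Markov processes, but they are not monotone, and the dimension grows with the simulated program. Shevchenko, Liu and Liu~\cite{sll} show that uniform stability of positive switched linear systems under arbitrary switching is undecidable, with three modes in dimension $94$. We know of no earlier undecidability result for the stability of a monotone queueing model. Our construction uses two randomly switching modes, seven queues and a fixed policy.

Section~\ref{sec_model} recalls the model and the conditions of~\cite{jin}. For two modes, the sufficient condition consists of a nominal-mode inequality and a discharge inequality. In Section~\ref{sec_main}, we show that stability is undecidable when the second becomes an equality (Theorem~\ref{thm1}, seven servers), and when the first becomes an equality at one server (Theorem~\ref{thm2}, eight servers). With more servers, local diversion policies suffice (Proposition~\ref{prp_local}). Section~\ref{sec_ex} illustrates the mechanism on three servers and draws the consequences for stability tests and queue-length bounds.

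Several of our tools are borrowed. The coding of a machine by affine maps of rectangles, and the idea of suspending such maps in a flow, follow Moore~\cite{moore}. Computation relative to a varying scale is used in~\cite{bbkt,bk}. Our two embeddings into monotone dynamics adapt the construction of Smale~\cite{smale} and the doubling of variables used in~\cite{ess}. The main additional difficulty is that mode switches interrupt the computation at arbitrary times, and an interrupted computation must never produce a false report of halting. Lemma~\ref{lem_switch} resolves this.

\section{Piecewise-Deterministic Queueing Model}
\label{sec_model}

We write $|\cdot|$ for the $1$-norm, $\bfe$ for the vector of ones, $\bfe_k$ for a unit vector, $x_+=\max\{x,0\}$, and $\sat(x)=\min\{1,x_+\}$. A map is \emph{piecewise-affine} (PWA) if its components are built from finitely many rational affine functions by sums, rational multiples, maxima and minima. Such maps are globally Lipschitz.

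A PDQ system has servers $0,\ldots,n-1$ and a constant demand $A$. Its mode $I(t)\in\{1,2\}$ is a Markov chain with transition rates $\lambda_{12},\lambda_{21}>0$ and stationary distribution $(\sfp_1,\sfp_2)$. Server $k$ has saturation rate $u_k^i$ in mode $i$, and receives the inflow $\phi_k(q)$ when the vector of queues is $q\in\real^n_{\ge0}$. The model of~\cite{jin} also lets $\phi$ depend on the mode, which we will not need. For almost every $t$,
\begin{align}
\dot Q_k=\begin{cases}\phi_k(Q)-u_k^{I(t)},&Q_k>0,\\ \big(\phi_k(Q)-u_k^{I(t)}\big)_+,&Q_k=0.\end{cases}
\label{eq_dyn}
\end{align}

\begin{asm}
\label{asm}
The routing policy $\phi:\real^n_{\ge0}\to\real^n_{\ge0}$ is PWA, $\sum_k\phi_k\equiv A$, and $\phi_k$ is non-decreasing in $q_l$ for all $l\ne k$.
\end{asm}

It follows that $\phi_k$ is non-increasing in $q_k$, so these policies meet all the assumptions of~\cite{jin}. For each mode path, \eqref{eq_dyn} is a Lipschitz equation reflected at zero. It has a unique solution, which depends continuously on the switching times. Let $P_t$ be the transition kernel of $(I,Q)$.

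\begin{dfn}[Stability~\cite{jin}]
The system is \emph{stable} if there is a probability measure $\mu$ such that $\|P_t((i,q);\cdot)-\mu\|_{\mathrm{TV}}\to0$ for every $(i,q)$. We call it \emph{exponentially stable} if this distance is at most $Ke^{K|q|-ct}$ for some constants $K,c>0$.
\end{dfn}

The conditions of~\cite{jin} involve the quantities
\begin{align}
\varphi_{lk}=\lim_{x\to\infty}\phi_l(x\bfe_k),\qquad
R^i_{\min}=\min_k\Big(u_k^i+\sum_{l\ne k}\min\{u_l^i,\varphi_{lk}\}\Big).
\label{eq_R}
\end{align}
By~\cite[Theorem~1]{jin}, a stable system satisfies
\begin{align}
\varphi_{kk}\le\sfp_1u_k^1+\sfp_2u_k^2\quad\text{for all }k.\tag{NC}\label{NC}
\end{align}
By~\cite[Theorem~2 and Proposition~1]{jin}, with mode $1$ as the nominal mode, the system is stable if
\begin{align}
&\phi_k(0)<u_k^1\quad\text{for all }k,\tag{S1}\label{S1}\\
&A<\sfp_1R^1_{\min}+\sfp_2R^2_{\min}.\tag{S2}\label{S2}
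\end{align}

We will use a standard contraction principle (cf.~\cite{como}). For $\kappa\ge0$, call a vector field $f$ on a product of intervals \emph{$\kappa$-dissipative} if $f_k$ is non-decreasing in $x_l$ for $l\ne k$, and $\sum_k(f_k(x)+\kappa x_k)$ is non-increasing in every coordinate.

\begin{lem}
\label{lem_comp}
Let $f$ be $\kappa$-dissipative, and let $x,x'$ be absolutely continuous paths in its domain. Suppose that, for each $k$, $\dot x_k-f_k(x)\le\dot x'_k-f_k(x')$ at almost all times when $x_k>x'_k$. Then $|(x(t)-x'(t))_+|\le e^{-\kappa t}|(x(0)-x'(0))_+|$.
\end{lem}

\begin{proof}
Let $S=\{k:x_k>x_k'\}$ and $z=\max\{x,x'\}$. We have $f_k(x)\le f_k(z)$ for $k\in S$, and $f_k(x')\le f_k(z)$ for $k\notin S$. Hence, almost everywhere,
\[
\tfrac{d}{dt}|(x-x')_+|\le\sum_{k\in S}\big(f_k(x)-f_k(x')\big)\le\sum_k\big(f_k(z)-f_k(x')\big)\le-\kappa|(x-x')_+|.\qedhere
\]
\end{proof}

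Taking $f=\phi$ and $\kappa=0$ shows that \eqref{eq_dyn} preserves the order of initial conditions. We also have the following \emph{clearing property}: if $\phi_k(0)\le u_k^1-1$ for all $k$, then in mode $1$ the total queue decreases at rate at least $1$ until it reaches zero, where it stays. Indeed, for $S=\{k:q_k>0\}$,
\[
\sum_{k\in S}\phi_k(q)=A-\sum_{k\notin S}\phi_k(q)\le A-\sum_{k\notin S}\phi_k(0)=\sum_{k\in S}\phi_k(0).
\]

Finally, we fix the machine to be simulated. It has one binary tape and two kinds of instructions. A \emph{write} instruction applies in a given state to a given scanned symbol, and replaces both. A \emph{move} instruction applies in a given state, moves the head one cell, and replaces the state. The machine is \emph{deterministic} if two distinct instructions leaving the same state are always write instructions that read different symbols. It is \emph{reversible} if two distinct instructions entering the same state are always write instructions that write different symbols.

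Every Turing machine can be simulated by a deterministic reversible machine of this kind~\cite{bennett,morita}. We can therefore fix one, $\mathcal M$, for which halting from a configuration with finitely many $1$'s is undecidable. Call a state \emph{final} if no instruction leaves it. If a non-final state has no instruction for some symbol, we add a write instruction leading to a new final state. Thus $\mathcal M$ halts only in final states.

An \emph{input} $w$ is a configuration with a non-final state and finitely many $1$'s. We denote by $N(w)\in\{1,2,\ldots,\infty\}$ the number of steps that $\mathcal M$ makes from $w$, and we set $e^{-\infty}=0$.

\section{Undecidability for Feedback-Controlled PDQs}
\label{sec_main}

Our main results are Theorem~\ref{thm1}, on equality in \eqref{S2}, and Theorem~\ref{thm2}, on equality in \eqref{S1}. Throughout, $\lambda_{12}=\lambda_{21}=1$ and all data are rational.

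\begin{thm}
\label{thm1}
For $n=7$, there exist a demand $A$, a policy $\phi$ satisfying Assumption~\ref{asm}, a positive vector $u^1$, and a computable map from inputs $w$ to positive vectors $u^2$, with the following properties.
\begin{enumerate}[(i)]
\item For every $w$, \eqref{NC} holds strictly, \eqref{S1} holds, and the two sides of \eqref{S2} are equal.
\item If $N(w)=\infty$, then $|Q(t)|\to\infty$ in probability from every initial condition.
\item If $N(w)<\infty$, then the system is exponentially stable, and the stationary mean of $|Q|$ is at least $e^{2N(w)}$.
\end{enumerate}
In particular, stability is undecidable for this family.
\end{thm}

In the construction, six servers have a total average capacity of exactly $A$. The system is stable only if some traffic reaches the seventh server, which we call the bypass. Five of the six queues perform the computation. Mode~$2$ loads the input into them, mode~$1$ runs the machine, and the bypass opens when the machine halts.

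We need three lemmas. The first provides a flow that simulates $\mathcal M$.

\begin{lem}
\label{lem_flow}
There exist a positively homogeneous PWA map $G:\real^3\times\real\to\real^3$ with Lipschitz constant at most $1/20$, a rational $\eta\in(0,1]$, and a computable map $w\mapsto x^w\in\mathbb Q^3$ with the following properties. Let $F=G(\cdot,1)$, and let $X$ solve $\dot X=F(X)$, $X(0)=x^w$. Then:
\begin{enumerate}[(a)]
\item $|X(\tau)|\le1/6$ and $X_2(\tau)\le\eta$ for all real $\tau$ with $0\le\tau\le N(w)$;
\item if $N(w)<\infty$, then $X_2(\tau)>\eta$ for some $\tau\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
\underline{Coding}: Number the states by integers. Code the configuration with state $s$, tape $(a_j)_{j\in\mathbb Z}$ and head at $0$ by
\[
(x_1,x_2)=\Big(2s+2\sum_{j\ge1}a_{-j}3^{-j},\ \ 2\sum_{j\ge0}a_j3^{-j-1}\Big).
\]
This point lies in the \emph{state square} $[2s,2s+1]\times[0,1]$. For $a\in\{0,1\}$, put
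\[
\mathcal J_a=[\tfrac{2a}3,\tfrac{2a+1}3],\qquad
\mathcal H_{s,a}=[2s,2s+1]\times\mathcal J_a,\qquad
\mathcal V_{s,a}=(2s+\mathcal J_a)\times[0,1].
\]
A write instruction translates some $\mathcal H_{s,a}$ onto some $\mathcal H_{s',a'}$. For both values of $a$, a right move maps $\mathcal H_{s,a}$ onto $\mathcal V_{s',a}$ with linear part $\mathrm{diag}(1/3,3)$. Likewise, a left move maps $\mathcal V_{s,a}$ onto $\mathcal H_{s',a}$ with linear part $\mathrm{diag}(3,1/3)$.

One step of $\mathcal M$ is thus given by finitely many affine maps of determinant $1$, the $j$-th taking a source rectangle onto a target rectangle. By determinism, the source rectangles are pairwise disjoint, and their $x_1$-projections are equal or disjoint. By reversibility, the same holds for the targets.

\underline{Shears}: A horizontal shear adds a PWA function of $x_2$ to $x_1$, and a vertical shear adds a PWA function of $x_1$ to $x_2$. Rational affine functions on finitely many disjoint compact rational intervals extend to one bounded PWA function. Hence a vertical shear, constant on each $x_1$-projection, makes the $x_2$-projections of the source rectangles pairwise disjoint. For any large integer $S$, a horizontal and a vertical shear then translate the $j$-th rectangle so that its center is $(jS,jS)$.

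Write each linear part as a product of alternately upper and lower unit triangular rational matrices. Pad with identities so that all the products have the same pattern. If $S$ is large, the images of the rectangles under the partial products, applied about their centers, have pairwise disjoint projections on both axes. So each round of factors can be applied to all rectangles by a single shear. Finally, apply the inverses of the three shears that center the target rectangles at the points $(jS,jS)$. The resulting sequence of shears performs one step of $\mathcal M$.

Choose an integer $\eta\ge1$ that bounds $x_2$ on all intermediate images of the source rectangles. At the start of the sequence, insert a vertical shear followed by its inverse. This shear adds $\eta+1$ on the squares of final states and $0$ on the other state squares. After a horizontal translation of the coding, all state squares and intermediate images lie in $\{x_1\ge1\}$. Let $f_1,\ldots,f_r$ be the functions added by the successive shears, and let the integer $M$ bound their absolute values.

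\underline{Suspension}: Choose integers $Z$ and $z_1<\cdots<z_r$ such that the \emph{windows} $\{z:|z-z_j|\le M+1\}$ are disjoint subsets of $(-Z+1,Z)$. Define
\begin{align*}
&D(z)=(z-Z)_+-(-z-Z)_+,\\
&\tilde f_j=\max\big\{-M(x_1)_+,\min\{f_j,M(x_1)_+\}\big\},\\
&\gamma_j=\sat(z-z_j+\tilde f_j)-\sat(z-z_j).
\end{align*}
Consider the PWA equation
\begin{align}
\dot x_1=-D(z)+\sum_{j\text{ horizontal}}\gamma_j,\qquad
\dot x_2=\sum_{j\text{ vertical}}\gamma_j,\qquad
\dot z=\min\{x_1,1\}.
\label{eq_susp}
\end{align}
Start at $z=-Z$ from the code of a non-final configuration. While $x_1\ge1$, we have $\dot z=1$ and $\tilde f_j=f_j$. In the $j$-th window, only $\gamma_j$ can be non-zero, and $f_j$ is constant because its argument does not move. The function $\gamma_j$ has the sign of $f_j$, and its integral over the window equals $f_j$. So the shears are performed in order, along straight segments in $\{x_1\ge1\}$. At time $2Z\ge1$, the trajectory reaches $z=Z$ with the code of the next configuration.

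Where $|z|\ge Z$ or $x_1\le0$, all $\gamma_j$ vanish. There $x_2$ is constant and
\[
\int_0^{x_1}\min\{s,1\}\,ds+\tfrac12D(z)^2
\]
is conserved. The level set through the current point is a closed convex curve on which $(-D(z),\min\{x_1,1\})$ does not vanish. It meets the strip $|z|\le Z$ in two segments, one at the current value of $x_1$ and one at a negative value. The trajectory therefore returns along the negative segment and arrives at $z=-Z$ with the new code restored.

Each step of $\mathcal M$ thus takes time at least $1$. During these steps the trajectory stays in a bounded set independent of $w$, and $x_2\le\eta$. If a final state is reached, the first shear of the next lap gives $x_2>\eta$.

\underline{Scaling}: In the expression for the vector field \eqref{eq_susp}, multiply the constant term of every affine function by a new variable $\sigma$. This gives a positively homogeneous PWA map $G_0(v,\sigma)$. Put $G(v,\sigma)=\varepsilon G_0(v,\delta\sigma)$. If $X^0$ solves \eqref{eq_susp}, then $\delta X^0(\varepsilon\tau)$ solves $\dot X=G(X,1)$. It remains to choose first $\delta$ and then $\varepsilon$ to be small positive rationals, and to replace $\eta$ by $\delta\eta$.
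\end{proof}

Next, we run this flow on a decaying scale $\sigma$ and expose it to switching. Let $J(t)\in\{0,1\}$ be any signal with finitely many jumps in bounded intervals. For $\omega=(v,\sigma,m)\in\real^3\times\real\times\real$, consider
\begin{align}
\begin{aligned}
\dot v&=-2v+G(v,\sigma)+J\,\big(2x^w-F(x^w)\big),\\
\dot\sigma&=-2\sigma+2J,\\
\dot m&=-m+(\sigma-\tfrac14)_+-J,
\end{aligned}
\qquad\omega(0)=(x^w,1,-\tfrac14).
\label{eq_sw}
\end{align}
We abbreviate this as $\dot\omega=\Phi(\omega)+J\beta^w$, where $\Phi$ does not depend on $w$. The initial point is an equilibrium for $J=1$. Since $|F|\le1/3$ on $\{|x|\le1/6\}$, we have $|\beta^w|\le4$, and every solution satisfies $|v|\le1$, $0<\sigma\le1$ and $|m|\le1$. Define the linear output
\[
H(\omega)=m+v_2-\eta\sigma .
\]
The role of $m$ is to lower $H$, at each interruption, by at least the error that the interruption causes in $v$.

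\begin{lem}
\label{lem_switch}
For every signal $J$ and all $t\ge0$, we have $H(\omega(t))\le e^{-2N(w)}$. If $N(w)<\infty$ and $J\equiv0$, then $H(\omega(t))>0$ for some $t$.
\end{lem}

\begin{proof}
Write $N=N(w)$ and define
\begin{align*}
&\Psi(\sigma)=-\big((\sqrt\sigma-\tfrac12)_+\big)^2,&&\pi=\Psi(\sigma)-m,\\
&\tau=\min\{N,-\tfrac12\ln\sigma\},&&\xi=v-\sigma X(\tau).
\end{align*}
Both $\pi$ and $\xi$ vanish at $t=0$. Direct calculation gives, for $0<\sigma\le1$,
\[
-2\sigma\Psi'(\sigma)=-\Psi(\sigma)+(\sigma-\tfrac14)_+,\qquad
1+2\Psi'(\sigma)=\min\{1,\sigma^{-1/2}-1\}.
\]
Since $\sigma^{-1/2}-1\ge\tau$, it follows that
\begin{align}
\dot\pi=-\pi+J\min\{1,\sigma^{-1/2}-1\}\ge-\pi+J\min\{1,\tau\}.
\label{eq_pi}
\end{align}

Write $X$ for $X(\tau)$. By homogeneity, $G(\sigma X,\sigma)=\sigma F(X)$. Hence, almost everywhere,
\begin{align*}
\dot\xi&=-2\xi+G(v,\sigma)-G(\sigma X,\sigma)+\Theta,\\
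\Theta&:=\sigma(1-\dot\tau)F(X)+J\big(2(x^w-X)-F(x^w)\big).
\end{align*}
Lemma~\ref{lem_flow}(a) gives $|F(X)|\le1/3$ and $|X-x^w|\le\frac13\min\{1,\tau\}$. There are two cases.

\emph{Case I: $\tau<N$.} Here $\dot\tau=1-J/\sigma$, so $\Theta=J\big(2(x^w-X)+F(X)-F(x^w)\big)$. Thus $|\Theta|\le3J|X-x^w|\le J\min\{1,\tau\}$.

\emph{Case II: $\tau=N$.} Here $\sigma\le e^{-2N}$, $\tau\ge1$, and $\dot\tau=0$ almost everywhere. Thus $|\Theta|\le e^{-2N}+J=e^{-2N}+J\min\{1,\tau\}$.

In both cases,
\[
\tfrac d{dt}|\xi|\le-|\xi|+J\min\{1,\tau\}+e^{-2N}.
\]
Comparison with \eqref{eq_pi} yields $|\xi|\le\pi+e^{-2N}$. Therefore
\[
H=\Psi(\sigma)+(\xi_2-\pi)+\sigma\big(X_2(\tau)-\eta\big)\le e^{-2N}.
\]

If $J\equiv0$, then $\sigma=e^{-2t}$, $v=\sigma X(t)$ and $m=\Psi(\sigma)$. For $t\ge1$ we get $m=0$ and $H=\sigma(X_2(t)-\eta)$, so the second claim follows from Lemma~\ref{lem_flow}(b).
\end{proof}

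The third lemma makes \eqref{eq_sw} monotone. A \emph{monotone realization} of dimension $d$ consists of a rational linear map $\Pi$ into $\real^d$ and PWA maps $g:\real^d\to\real^d$, $h:\real^d\to\real_{\ge0}$ such that:
\begin{enumerate}[(R1)]
\item $g(\Pi\omega)=\Pi\Phi(\omega)$ and $h(\Pi\omega)=H(\omega)_+/10$ for all $\omega$;
\item $g_k$ is non-decreasing in $y_l$ for $l\ne k$, $h$ is non-decreasing, and $h(y)+\sum_k(g_k(y)+y_k/4)$ is non-increasing;
\item $g_k(-L\bfe)\ge L/2$ and $h(-L\bfe)=0$ for all $k$ and all $L\ge0$.
\end{enumerate}

\begin{lem}
\label{lem_real}
There is a monotone realization of dimension $5$.
\end{lem}

\begin{proof}
Let
\[
\Pi\omega=(v_1,v_2,v_3,\sigma,-v_1-v_2-v_3-\sigma)+\tfrac m{10}\bfe .
\]
This map is invertible: with $\bar y=\frac15\sum_ky_k$, we have $m=10\bar y$ and $(v,\sigma)=(y_k-\bar y)_{k\le4}$. So (R1) defines $g$ and $h$. Setting $G_4=0$ and $G_5=-G_1-G_2-G_3$, we obtain
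\[
g_k=-2y_k+\bar y+G_k(v,\sigma)+\tfrac1{10}(\sigma-\tfrac14)_+,\qquad
\sum_kg_k=-\sum_ky_k+\tfrac12(\sigma-\tfrac14)_+ .
\]
Increase one coordinate $y_l$ by $t>0$. Each coordinate of $(v,\sigma)$ changes by $4t/5$ or by $-t/5$, and $(v,\sigma)$ moves by at most $7t/5$ in norm. For $k\ne l$, $g_k$ increases by at least $(\frac15-\frac7{100}-\frac1{50})t>0$. The output $H=10\bar y+v_2-\eta\sigma$ increases by an amount between $t$ and $3t$. The sum in (R2) changes by at most $(\frac3{10}-1+\frac25+\frac14)t<0$. This proves (R2).

At $y=-L\bfe$ we have $(v,\sigma)=0$, $g_k=L$ and $H=-10L$, which proves (R3).
\end{proof}

To establish stability, we use Harris' theorem in the following form, obtained by applying~\cite[Theorem~1.2]{hm} to $P_{jT}$ for a large integer $j$. Suppose that a Markov semigroup $P_t$ and a function $W\ge1$ satisfy:
\begin{enumerate}[(A)]
\item for every sublevel set of $W$ and every sufficiently large $t$, there is a non-zero measure $\nu$ with $P_t(z;\cdot)\ge\nu$ for all $z$ in that set;
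\item $P_TW\le\rho W+K$ for some $T>0$, $\rho<1$ and $K<\infty$.
\end{enumerate}
Then there are an invariant probability measure $\mu$ and constants $K',c>0$ such that $\|P_t(z;\cdot)-\mu\|_{\mathrm{TV}}\le K'W(z)e^{-ct}$ for all $z$ and $t$.

\begin{proof}[Proof of Theorem~\ref{thm1}]
From any monotone realization of dimension $d$, we build a system with $d+2$ servers. Lemma~\ref{lem_real} then gives $n=7$.

\medskip\noindent\underline{Construction}:
Let $b^w=\Pi\beta^w$ and $\hat y(t)=\Pi\omega(t)$, so that $\frac d{dt}\hat y=g(\hat y)+Jb^w$. Choose integers $L$ and $C$, independent of $w$ and $J$, such that
\[
\sup_t|\hat y(t)|<L,\qquad|b^w|<L/2,\qquad|g(y)|+h(y)+|b^w|\le C-1\ \text{ on }[-L,L]^d .
\]
Set $\Delta=(d+1)C$, $B=4\Delta$, $\theta=6\Delta$ and $A=(d+1)\theta$. We call servers $1,\ldots,d$ the \emph{core}, and server $d+1$ the \emph{bypass}. For $1\le k\le d$, put
\[
y_k=y_k(q)=\min\{q_k,2L\}-L,\qquad f_k(q)=g_k(y)-B\sat(q_k-2L).
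\]
With sums taken over the core, the policy is
\begin{align}
\begin{aligned}
\phi_0(q)&=\theta-\textstyle\sum_kg_k(y)-h(y)+dC(1-q_0)_+,\\
\phi_k(q)&=\theta+f_k(q)-C(1-q_0)_+,\qquad1\le k\le d,\\
\phi_{d+1}(q)&=h(y)+B\textstyle\sum_k\sat(q_k-2L).
\end{aligned}
\label{eq_policy}
\end{align}
These inflows are non-negative and add up to $A$. By (R2), they satisfy Assumption~\ref{asm}. The saturation rates are
\begin{align*}
u^1&=(\theta+\Delta,\ \theta,\ldots,\theta,\ 2A),\\
u^2&=\big(\theta-\Delta+\textstyle\sum_kb_k^w,\ \theta-b_1^w,\ldots,\theta-b^w_d,\ 2A\big).
\end{align*}
Servers $0,\ldots,d$ have total saturation rate $U^1=A+\Delta$ in mode $1$, and $U^2=A-\Delta$ in mode $2$. From now on, $J(t)$ is the indicator of $\{I(t)=2\}$.

\medskip\noindent\underline{Part (i)}:
The choice of $C$ gives $\phi_k(0)\le u_k^1-1$ for all $k$. So \eqref{S1} and the clearing property hold. Condition \eqref{NC} holds strictly, because $\varphi_{00}\le\theta-dL/2$ by (R3), $\varphi_{kk}\le\theta-B$ in the core, and $\varphi_{d+1,d+1}=0$.

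Now consider the minimum in \eqref{eq_R}. By (R3), $\varphi_{l0}\ge\theta+L/2>u_l^i$ for $l$ in the core, and $\varphi_{d+1,0}=0$. So the term $k=0$ equals $U^i$. For the other terms, we use $\varphi_{lk}\ge\phi_l(0)$ for $l\ne k$, together with
\[
\sum_{l=0}^d\big(u_l^i-\phi_l(0)\big)_+\le(\Delta+C)+2dC\le3\Delta .
\]
Thus servers $0,\ldots,d$ contribute at least $U^i-3\Delta$. The bypass contributes at least $B$ to each term with $k\neq0$. These terms are therefore at least $U^i+\Delta$. Hence $R^i_{\min}=U^i$, and $\frac12(R^1_{\min}+R^2_{\min})=A$.

\medskip\noindent\underline{Behavior of the core}:
A core queue decreases at rate at least $1$ when it is at least $2L+1$. So does the bypass queue when it is positive. Hence the set
\[
\K=\{q:\ q_1,\ldots,q_d\le2L+1,\ q_{d+1}=0\}
\]
is invariant, and is entered by time $|Q(0)|$. By (R2), $f$ is $\frac14$-dissipative on $[0,2L+1]^d$. The path $\hat Q=\hat y+L\bfe$ stays in $(0,2L)^d$ and solves
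\begin{align}
\dot x=f(x)+Jb^w.\label{eq_core}
\end{align}
We claim the following.
\begin{enumerate}[(F1)]
\item If the core starts empty, then its queues stay below $2L$, and $h(y(Q(t)))\le e^{-2N(w)}$ for all $t$.
\item If $N(w)<\infty$, there are $T_1,T_2,\gamma>0$ with the following property. Suppose that $Q\in\K$ and $Q_0\ge1$ on $[t-T_1,t+T_2]$, and that on this interval the mode is $2$ before $t$ and $1$ after $t$. Then $\int_t^{t+T_2}h(y(Q(s)))\,ds\ge\gamma$.
\end{enumerate}

For (F1), note that $\dot Q_k\le f_k(Q)+Jb_k^w$ whenever $Q_k>0$. Lemma~\ref{lem_comp} gives $Q_k\le\hat Q_k$ throughout the core. The claim follows from the monotonicity of $h$, (R1) and Lemma~\ref{lem_switch}.

For (F2), note that an empty core server has $f_k(Q)\ge g_k(-L\bfe)>|b^w|$. So, while $Q_0\ge1$, servers $0,\ldots,d$ all discharge at their saturation rates, and the core solves \eqref{eq_core}. Let $\hat Q^0$ be the path $\hat Q$ for $J\equiv0$. By Lemma~\ref{lem_switch}, there is $T_2$ with $2\gamma:=\int_0^{T_2}h(y(\hat Q^0(s)))\,ds>0$. The point $\hat Q^0(0)$ is an equilibrium of \eqref{eq_core} for $J=1$. Apply Lemma~\ref{lem_comp} in both directions, first on $[t-T_1,t]$ and then on $[t,t+T_2]$. For $0\le s\le T_2$, the core at time $t+s$ is within $d(2L+1)e^{-T_1/4}$ of $\hat Q^0(s)$. Since $h$ is Lipschitz, a large $T_1$ gives (F2).

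\medskip\noindent\underline{Lower bounds}:
Put $\delta=e^{-2N(w)}$. If $Q(0)=0$, then the bypass discharges at rate at most $\delta$, by (F1). Hence $\frac d{dt}|Q|\ge\Delta(2J-1)-\delta$, and
\begin{align}
|Q(t)|\ge Y(t):=\sup_{0\le s\le t}\int_s^t\big(\Delta(2J(r)-1)-\delta\big)\,dr .
\label{eq_Y}
\end{align}
Since the dynamics preserve order, \eqref{eq_Y} holds for every initial condition.

If $N(w)=\infty$, then $\delta=0$. By the functional central limit theorem for finite Markov chains, $Y(t)/\sqrt t$ converges in law to the absolute value of a centered normal variable with variance $\Delta^2$. This proves (ii).

If $N(w)<\infty$, then $Y$ is the classical on--off fluid queue~\cite{anick}, for which
\[
\lim_{t\to\infty}\Pr\{Y(t)>x\}=\frac\Delta{\Delta+\delta}\exp\Big(-\frac{2\delta x}{\Delta^2-\delta^2}\Big),\qquad x>0 .
\]
The limit law has mean $\Delta(\Delta-\delta)/(2\delta)\ge1/\delta$. By \eqref{eq_Y}, $|Q|$ has mean at least $e^{2N(w)}$ under any invariant probability measure.

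\medskip\noindent\underline{Stability}:
Let $N(w)<\infty$. On $\{1,2\}\times\K$, define
\begin{align}
V(i,q)=q_0+\cdots+q_d+\Delta(i-1),\qquad W=e^{\alpha V},
\label{eq_V}
\end{align}
where $\alpha>0$ is chosen below. From either initial mode, there is a positive probability that $I=1$ throughout $[1,t]$. If the initial state lies in a given sublevel set and $t$ is large, this event forces $Q(t)=0$, by the clearing property. So (A) holds, with $\nu$ concentrated at $(1,0)$.

For (B), let $T=T_1+T_2+2$. If $q_0\ge1+2\theta T$, then $Q_0\ge1$ on $[0,T]$. On that interval,
\[
\tfrac d{dt}(Q_0+\cdots+Q_d)=\Delta(2J-1)-\phi_{d+1}(Q),\qquad\tfrac d{dt}\E J=\E(1-2J).
\]
Writing $V_t=V(I(t),Q(t))$, we obtain
\begin{align}
\E V_T-V_0=-\E\int_0^T\phi_{d+1}(Q(t))\,dt .
\label{eq_drift}
\end{align}
Consider the event that $I(1)=2$ and that there is exactly one switch in $[1,T]$, at a time in $[T_1+1,T_1+2]$. Its probability is at least some $p>0$ for both initial modes. By (F2), the right-hand side of \eqref{eq_drift} is at most $-p\gamma$.

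For all initial states, $|V_T-V_0|$ is bounded by one constant $K_0$. So, if $\alpha K_0\le1$ and $q_0\ge1+2\theta T$,
\[
P_TW\le(1-\alpha p\gamma+\alpha^2K_0^2)\,W .
\]
The factor is less than $1$ for small $\alpha$. On the remaining states $P_TW$ is bounded, so (B) holds.

Harris' theorem now gives exponential convergence on $\{1,2\}\times\K$. From an arbitrary state $(i,q)$, the process is in this set at time $|q|$, with total queue at most $(1+A)|q|$. The Markov property at that time gives exponential stability, which completes (iii).
\end{proof}

Theorem~\ref{thm1} leaves \eqref{S1} intact. In~\cite{jin}, that condition serves to make the invariant measure unique. Our next result shows that it, too, cannot be relaxed without losing decidability.

\begin{thm}
\label{thm2}
For $n=8$, there exist a demand, a policy satisfying Assumption~\ref{asm}, a positive vector $u^1$, and a computable map from inputs $w$ to positive vectors $u^2$, with the following properties.
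\begin{enumerate}[(i)]
\item For every $w$, \eqref{S2} holds. The inequality in \eqref{S1} holds at seven servers, and its two sides are equal at the eighth.
\item If $N(w)=\infty$, then the system has a continuum of invariant probability measures, and is thus unstable.
\item If $N(w)<\infty$, then the system is exponentially stable.
\end{enumerate}
\end{thm}

\begin{proof}
We modify the previous construction. Raise $u_0^1$ by $1$. Add a server $d+2$ with saturation rate $\theta$ in both modes, and raise the demand to $A+\theta$. Keep $\phi_0,\ldots,\phi_d$. With $\psi(q)=\min\{B,(q_{d+2}-1)_+\}$, let
\begin{align}
\phi_{d+1}(q)=\psi(q)+B\sum_{k=1}^d\sat(q_k-2L),\qquad
\phi_{d+2}(q)=\theta+h(y)-\psi(q).
\label{eq_policy2}
\end{align}
Assumption~\ref{asm} still holds.

\medskip\noindent\underline{Part (i)}:
We have $\phi_{d+2}(0)=\theta=u^1_{d+2}$, and the other inequalities in \eqref{S1} remain strict. In \eqref{eq_R}, the new server contributes $\theta$ to every term. The term $k=0$ equals $U^1+\theta+1$ in mode $1$, and $U^2+\theta$ in mode $2$. The bypass again contributes at least $B$ to every other term, so those terms are at least $U^i+\theta+\Delta$. The right-hand side of \eqref{S2} is therefore $A+\theta+\frac12$, which exceeds the demand.

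\medskip\noindent\underline{Part (ii)}:
The process $\Xi=(I,Q_0,\ldots,Q_d)$ is Markov. It evolves as in Theorem~\ref{thm1}, except that $u_0^1$ is larger. The clearing property, (F1) and (F2) remain valid for it. The right-hand side of \eqref{eq_drift}, with the function $\phi_{d+1}$ of \eqref{eq_policy}, acquires the term $-\E\int_0^T(1-J)\,dt$. Hence (B) holds with $T=1$ for every $w$, with $W$ as in \eqref{eq_V} and $\alpha$ small. Condition (A) holds for $\Xi$ as before. So, started from $(1,0)$, the law of $\Xi$ converges in total variation to an invariant measure $\mu$.

If $N(w)=\infty$, then (F1) shows that $h=0$ almost everywhere under $\mu$. In the stationary regime of $\Xi$, an empty bypass stays empty, and $Q_{d+2}$ keeps any initial value in $[0,1]$. Each such value gives a different invariant probability measure.

\medskip\noindent\underline{Part (iii)}:
Let $N(w)<\infty$. The set $\K\times[0,B+1]$ is invariant and is entered by time $|Q(0)|$. On this set, the same function $W$ satisfies (B), and $a=Q_{d+2}-1$ obeys
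\[
\dot a=h(y(Q))-a_+ .
\]
It remains to verify (A) for the full process.

By an \emph{episode} of length $\ell$ we mean a stay of duration $\ell$ in mode $2$ that begins with queues $0,\ldots,d$ empty, followed by mode $1$ until they are empty again. Let $h_\ell(r)$ be the value of $h$ at time $r$ after the episode begins, extended by zero after it ends.

By (F1), the core queues stay below $2L$. So $Q_0+\cdots+Q_d$ grows at rate at least $\Delta-C\ge1$ for $r\le\ell$, and $Q_0(r)\ge r-2dL$ there. Choose $\ell_0$ so large that $Q_0\ge1$ on $[\ell-T_1,\ell+T_2]$ whenever $\ell\ge\ell_0$. We use only lengths $\ell\in[\ell_0,\ell_0+1]$. By the clearing property, these episodes end within a fixed time $r_0$. By (F2), $\int h_\ell\ge\gamma$. In particular,
\[
\Gamma(\ell)=\int_0^{r_0}e^rh_\ell(r)\,dr
\]
is positive, and it is continuous in $\ell$.

Fix a sublevel set of $W$. With probability bounded below on this set, the mode path up to a suitable fixed time does the following. It stays in mode $1$ from time $1$ for long enough to clear queues $0,\ldots,d$, and it then completes $\lceil1/\gamma\rceil$ episodes, remaining in mode $1$ otherwise. Now $a\ge-1$, $\dot a=h$ while $a<0$, and the set $\{a\ge0\}$ is invariant. So at that fixed time $\Xi=(1,0)$ and $a\in[0,B]$.

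Restart the clock from such a state, and let $t>r_0+1$. Consider the mode paths on $[0,t]$ with exactly one episode, of length $\ell\in[\ell_0,\ell_0+1]$, beginning at time $t-s$ with $s\in[r_0,r_0+1]$. The pair $(s,\ell)$ has constant density $e^{-t}$ on this square. For these paths,
\[
\Xi(t)=(1,0),\qquad a(t)=e^{-t}a(0)+e^{-s}\Gamma(\ell).
\]
Restrict $\ell$ to a neighborhood of $\ell_0$ and change variables in $s$. This shows that the image of Lebesgue measure under $(s,\ell)\mapsto e^{-s}\Gamma(\ell)$ dominates a positive multiple of Lebesgue measure on a fixed interval. For large $t$, the shift $e^{-t}a(0)\in[0,Be^{-t}]$ is less than half the length of that interval. The laws at time $t$, for all $a(0)\in[0,B]$, thus dominate a common non-zero measure.

This proves (A). Exponential stability follows as in Theorem~\ref{thm1}.
\end{proof}

The policies above involve nonlinear functions of several queues at once. This is not the source of the difficulty. Call a policy \emph{local} if
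\begin{align}
\phi(q)=\phi(0)+\sum_k\sum_{l\ne k}\chi_{kl}(q_k)\,(\bfe_l-\bfe_k),
\label{eq_local}
\end{align}
where each $\chi_{kl}$ is a bounded, non-decreasing PWA function with $\chi_{kl}(0)=0$. The flow diverted from server $k$ to server $l$ then depends on $q_k$ alone.

\begin{prp}
\label{prp_local}
Theorems~\ref{thm1} and~\ref{thm2} hold with local policies, if seven and eight are replaced by suitable larger fixed numbers of servers.
\end{prp}

\begin{proof}
Call a map \emph{separable} if it is a sum of maps of one coordinate each. A separable policy that satisfies Assumption~\ref{asm} has the form \eqref{eq_local}, with $\chi_{kl}(x)=\phi_l(x\bfe_k)-\phi_l(0)$. The policies \eqref{eq_policy} and \eqref{eq_policy2} are separable if $g$ and $h$ are. Moreover, Lemma~\ref{lem_switch} does not use the dimension of $v$. So it suffices to prove Lemma~\ref{lem_flow} in some dimension with a flow that has a separable monotone realization.

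\underline{The flow}: Every PWA function of one variable is a finite sum of terms $\pm\ell_+$ with $\ell$ affine. Split each shear in the proof of Lemma~\ref{lem_flow} accordingly, and perform the negative terms first. The moving coordinate then never exceeds the larger of its values before and after the original shear, so the same threshold $\eta$ works.

Let the $j$-th new shear add $\pm(\ell_j)_+$. Let $M$ bound all $|\ell_j|$ on a box containing all intermediate images of the state squares, and choose the windows and $D$ as before. Put $\Upsilon(t)=(t+1)_+-2t_++(t-1)_+$, a non-negative function supported on $[-1,1]$ with integral $1$. Replace \eqref{eq_susp} by
\begin{align*}
&\dot z=p,\qquad\dot p=-D(z),\qquad\dot s_j=\Upsilon(z-z_j+\ell_j)-\Upsilon(z-z_j),\\
&\dot x_1=\sum_{j\text{ horizontal}}\pm(s_j+p-1)_+,\qquad
\dot x_2=\sum_{j\text{ vertical}}\pm(s_j+p-1)_+,
\end{align*}
starting from the code of $w$ with $z=-Z$, $p=1$ and all $s_j=0$.

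The pair $(z,p)$ is periodic, with $p^2+D(z)^2=1$. It crosses $[-Z,Z]$ forward with $p=1$ and backward with $p=-1$. On the forward passage through window $j$, $\ell_j$ is constant and
\[
s_j=\int_{z-z_j}^{z-z_j+\ell_j}\Upsilon(t)\,dt .
\]
This quantity has the sign of $\ell_j$, vanishes at both ends of the window, and has integral $\ell_j$ over the window. So the moving coordinate changes monotonically by $\pm(\ell_j)_+$. On the backward passage, $s_j$ is the negative of the same expression, and $s_j+p-1\le-1$, so $x_1$ and $x_2$ are constant. Outside the windows, all $s_j$ vanish and $p\le1$, so they are again constant.

Each lap thus performs one step of $\mathcal M$. After the scaling in Lemma~\ref{lem_flow}, its conclusions hold for all small $\varepsilon$, with
\[
G(v,\sigma)=\varepsilon\sum_jc_j\,\Lambda_j(v,\sigma)_+ .
\]
The vectors $c_j$ and the linear forms $\Lambda_j$ do not depend on $\varepsilon$.

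\underline{The realization}: Let $y=\Pi\omega$ have the coordinates
\[
y_\sigma=\sigma,\qquad y_m=m/2,\qquad y_H=H(\omega)/10,\qquad y_j^\pm=\pm\Lambda_j(v,\sigma).
\]
For a linear form $\zeta$ in $v$, put $\zeta_j=\zeta(c_j)$ and define, for all $y$,
\[
\langle\zeta\rangle(y)=\varepsilon\sum_{\zeta_j>0}\zeta_j\,(y_j^+)_++\varepsilon\sum_{\zeta_j<0}\zeta_j\,(-y_j^-)_+ .
\]
This function is separable and non-decreasing, vanishes at $0$, and has slopes $O(\varepsilon)$. At $y=\Pi\omega$ it equals $\zeta(G(v,\sigma))$. Define
\begin{align*}
&g_\sigma=-2y_\sigma,\qquad g_m=-y_m+\tfrac12(y_\sigma-\tfrac14)_+,\qquad g_j^\pm=-2y_j^\pm+\langle\pm\Lambda_j(\cdot,0)\rangle,\\
&g_H=-2y_H+\tfrac15y_m+\tfrac1{10}(y_\sigma-\tfrac14)_++\langle v_2/10\rangle,\qquad h=(y_H)_+ .
\end{align*}
These maps are separable. Property (R1) follows by substitution, using $H(\Phi(\omega))=-2H(\omega)+m+(\sigma-\frac14)_++G_2(v,\sigma)$. The function $h$ is non-decreasing, and each component of $g$ is non-decreasing in the other coordinates. The slopes of $h+\sum_kg_k$ in $y_\sigma$, $y_m$, $y_H$ and $y_j^\pm$ are at most $-\frac75$, $-\frac45$, $-1$ and $-2+O(\varepsilon)$, respectively. At $-L\bfe$, we have $h=0$ and $g_k\ge(1-O(\varepsilon))L$. So (R2) and (R3) hold for small $\varepsilon$.
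\end{proof}

\section{Illustrative examples}
\label{sec_ex}

\subsection{A three-server network}

The queueing part of the construction can be seen without a machine. Take $d=1$, $g(y)=-y$, $b=1$ and $h(y)=\frac12(y-\eta)_+$, with a rational parameter $\eta\in[0,2]$. With $L=3$ and $C=7$, we obtain $A=168$, $u^1=(98,84,336)$ and $u^2=(71,83,336)$. Writing $y=\min\{q_1,6\}-3$, the policy is
\begin{align*}
\phi_0&=84+y-\tfrac12(y-\eta)_++7(1-q_0)_+,\\
\phi_1&=84-y-56\sat(q_1-6)-7(1-q_0)_+,\\
\phi_2&=\tfrac12(y-\eta)_++56\sat(q_1-6).
\end{align*}
For every $\eta$, \eqref{S1} holds and $(R^1_{\min},R^2_{\min})=(182,154)$, whose average is $A$.

When $Q_0\ge1$, the variable $y$ relaxes to $1$ in mode $2$ and to $0$ in mode $1$. If $\eta<1$, long stays in mode $2$ open the bypass and (F2) holds. If $\eta\ge1$, a system started empty never uses the bypass. The proof of Theorem~\ref{thm1} shows that the system is stable exactly when $\eta<1$. Stability is thus settled by whether the core can reach a certain region, and $R_{\min}$ carries no information about this. With five core servers, that reachability question encodes the halting problem.

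\subsection{The seven-server network}

\subsubsection{Stability tests}

In the family of Theorem~\ref{thm1}, the unstable instances correspond to the non-halting inputs, which are not recursively enumerable. Consider any computable list of necessary conditions, possibly infinite, whose violations can be confirmed by finite computations. Some unstable instance satisfies all of them. In this sense \eqref{NC} cannot be completed.

Nor can stability be equivalent to the feasibility of a finite system of polynomial inequalities with rational coefficients that is computable from the instance, since such feasibility is decidable~\cite{tarski}. This rules out an exact version of the bilinear matrix inequality of~\cite{jin}, of any computable size and degree.

\subsubsection{Queue lengths}

No computable function of $u^2$ bounds the stationary mean queue of all stable instances, although the policy, the demand and the transition rates are fixed. By Theorem~\ref{thm1}(iii), such a function would bound $e^{2N(w)}$ for every halting input. Running $\mathcal M$ for the corresponding number of steps would then decide halting.

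\subsubsection{Scope}

Our instances lie on the boundary of the sufficient condition. An arbitrarily small increase of $u_0^1$ in Theorem~\ref{thm1}, or of $u^1_{d+2}$ in Theorem~\ref{thm2}, makes both \eqref{S1} and \eqref{S2} hold. The results therefore do not exclude tests that are allowed a tolerance in the capacities. The construction also uses modes that are not ordered, since some servers are faster in mode $2$ than in mode $1$. We do not know the least number of servers for which stability is undecidable, and our policies do not include the logit family.

\end{document}
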